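\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,array}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\numberwithin{proposition}{section}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{claim}[proposition]{Claim}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{question}{Question}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\kbar}{\overline{\kappa}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{The Straggler Threshold of a Sparse Code\\ Is an Online Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

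\begin{document}
\maketitle

\begin{abstract}
In a gradient code, each machine returns a linear combination of the gradients of a few data blocks, and some machines straggle. How many random stragglers can a given code tolerate under optimal decoding? Existing analyses assume expansion or treat random ensembles. We give a necessary and sufficient condition for recovering each block. To a code we associate a deterministic quantity $\kappa$, the number of mistakes per unit of codeword weight that an online learner must make when predicting the coordinates of a message. For every code with at most $k$ blocks per machine over a field of size $Q$, the threshold value of $\ln(1/p)$, where $p$ is the straggling probability, lies between $\kappa/5$ and $4\kappa\ln(4kQ)$. Both bounds are tight up to constants. Well above the threshold, each block is lost with probability $p^{(1-o(1))\Delta}$, where $\Delta$ is the number of stragglers an adversary needs to erase it. No bound depends on the number of blocks or machines. It follows that the weights of the codewords, which describe the adversarial model, determine the threshold in the random model up to a factor $O(\ln kQ)$. With two blocks per machine, our theorem determines the bond percolation threshold $-\ln(1-p_c)$ of every infinite transitive graph within a factor of $30$.
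\end{abstract}

\section{Introduction}

Suppose that a data set is split into $n$ blocks and that $m$ machines compute gradients on it. In gradient coding~\cite{Tandon}, an $n\times m$ \emph{assignment matrix} $A$ tells machine $j$ to return the combination of block gradients whose coefficients form the column $a_j$. A set $S$ of machines straggle, and the server hears only from the set $T=[m]\setminus S$ of \emph{survivors}. Over the reals, \emph{optimal decoding}~\cite{Charles} gives block $i$ the weight $\alpha^*_i$, where $\alpha^*$ is the projection of the all-ones vector $\one$ onto the span of the surviving columns.

This random span is hard to analyze when the columns are sparse. Glasgow and Wootters~\cite{GW} found a way to do so when each machine holds two blocks. The machines are then the edges of a graph, and random straggling is bond percolation. On a good expander most vertices end up in a non-bipartite giant component. For each such vertex $i$, the basis vector $e_i$ lies in the surviving span, which forces $\alpha_i^*=1$. We study this event, which makes sense for any number of blocks per machine and over any field.

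\begin{definition}[Lost Block]
Let $A\in\F^{n\times m}$ have rank $n$. Block $i$ is \emph{recovered} if $e_i\in\spn\{a_j:j\in T\}$, and \emph{lost} otherwise.
\end{definition}

For $x\in\F^n$, let $D(x)=\{j:\langle a_j,x\rangle\neq0\}$ be the support of the codeword $x^TA$. By linear duality,
\begin{equation}\label{eq:lost}
\text{block $i$ is lost}\iff D(x)\subseteq S\text{ for some $x$ with }x_i=1.
\end{equation}
Thus the sets $D(x)$ are the attacks available to an adversary, and the weights $|D(x)|$ are their costs. For the incidence matrix of a graph over $\F_2$, they are the cuts and their sizes.

In the random model, machines straggle independently with probability $p\in(0,1)$. We write $q=1-p$ and $\beta=\ln(1/p)$. The parameter $\beta$ is the natural scale, since duplicating every machine has the same effect as doubling $\beta$.

\begin{definition}[Distance and Threshold]
The \emph{distance} of block $i$ is $\Delta_i=\min\{|D(x)|:x_i\ne0\}$, the least number of adversarial stragglers that lose it. The \emph{threshold} $\beta^*(A)$ is the least $\beta$ at which every block is recovered with probability at least $1/2$.
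\end{definition}

Block $i$ is always lost with probability at least $p^{\Delta_i}$. This is exact for the fractional repetition code (FRC) of~\cite{Tandon}, whose columns are $e_1,\dots,e_n$, each repeated $d$ times. The \emph{path code} has columns $e_1,e_2-e_1,\dots,e_n-e_{n-1}$, each repeated $d$ times. Its distances also equal $d$, but its last block is recovered with probability only $(1-p^d)^n$. So the distances do not determine the threshold.

\begin{question}\label{q}
Which property of a sparse code determines its threshold? When does the adversarial distance give the right exponent for random stragglers?
\end{question}

For graphs, Question~\ref{q} asks for the order of magnitude of the percolation threshold of an arbitrary graph. For other codes, it calls for a technique that handles more than two blocks per machine, which is the first open problem in~\cite{GW}.

\subsection{Contributions}

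We answer Question~\ref{q} with a game in which no machine fails and nothing is random. A vector $x\in\F^n$ is hidden. An adversary names blocks one at a time, and a learner predicts each value $x_i$ before seeing it. The \emph{mistake rate} $\kappa=\kappa(A)$ is the least number such that some learner always makes at most $\kappa|D(x)|$ mistakes. Below, the field has $Q<\infty$ elements and each machine holds at most $k$ blocks.

\begin{enumerate}
\item \textbf{The threshold of every sparse code.} Theorem~\ref{thm:main} shows that
\[
\kappa/5\;\le\;\beta^*(A)\;\le\;4\kappa\ln(4kQ).
\]
It assumes no expansion, symmetry or bound on the replication factor. Neither side can be improved by more than a constant (Proposition~\ref{prop:tight}).

\item \textbf{The exact exponent.} The same theorem shows that if $\beta\ge\frac{2\kappa}{\epsilon}\ln\frac{2kQ}{\epsilon}$, then every block satisfies
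\[
p^{\Delta_i}\le\Pr[i\text{ is lost}]\le p^{(1-\epsilon)\Delta_i}.
\]

\item \textbf{Adversarial robustness determines random robustness.} If every attack $x$ costs at least as much on $A$ as on $B$, then $\beta^*(A)\le20\ln(4kQ)\,\beta^*(B)$ (Corollary~\ref{cor:compare}). We also bound the threshold of a union of codes, and treat an adversary who acts after seeing the random stragglers.

\item \textbf{Decoding error of real codes.} The graph schemes of~\cite{GW} have error $p^{d-o(d)}$ on every simple $d$-regular graph whose least eigenvalue is $-d+\omega(1)$ (Theorem~\ref{thm:graph}). Corollary~\ref{cor:real} bounds the error for any number of blocks per machine.

\item \textbf{Percolation thresholds.} On every infinite transitive graph, the critical probability $p_c$ for an edge to be open satisfies $\kappa/10\le-\ln(1-p_c)\le3\kappa$ (Theorem~\ref{thm:perc}). Here $\kappa$ is the optimal number of mistakes per boundary edge when predicting membership in a finite set of vertices.
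\end{enumerate}

Our characterization concerns the loss of blocks. For the error $|\alpha^*-\one|_2^2$ it gives a sufficient condition only, since $\alpha_i^*$ can be close to $1$ even when block $i$ is lost.

\subsection{Related Work}

\begin{table}[t]
\centering
\begin{tabular}{|>{\centering\arraybackslash}p{1.15in}|>{\centering\arraybackslash}p{1.15in}|>{\centering\arraybackslash}p{1.4in}|>{\centering\arraybackslash}p{1.3in}|>{\centering\arraybackslash}p{0.9in}|}
\hline
Result & Setting & Hypothesis & Conclusion & Converse?\\
\hline\hline
Karger~\cite{KargerRel} & Finite graphs & $\beta\cdot(\text{min cut})\gg\ln n$ & Disconnection exponent is the min cut & --\\
\hline
Glasgow, Wootters~\cite{GW} & Transitive graph schemes & Spectral gap $d-o(d)$ & Error $p^{d-o(d)}+O(1/n)$ & --\\
\hline
Easo, Severo, Tassion~\cite{EST} & Infinite graphs & Exponential bound on minimal cutsets & Finite threshold & Qualitative\\
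\hline
Theorem~\ref{thm:main} & All codes over finite fields & $\beta\ge\frac{2\kappa}{\epsilon}\ln\frac{2kQ}{\epsilon}$ & Loss at most $p^{(1-\epsilon)\Delta_i}$ & Within $O(\ln kQ)$\\
\hline
\end{tabular}
\vspace{.2cm}
\caption{Conditions for tolerating random failures.}\label{tab}
\end{table}

Approximate gradient codes were introduced in~\cite{Raviv}, and optimal decoding in~\cite{Charles}. After~\cite{GW}, DeMichele, Glasgow and Moreira~\cite{DGM} analyzed optimal decoding for a random ensemble of sparse matrices aimed at both straggler models. Our results apply to each individual matrix. For graphs, Karger~\cite{KargerRel,KargerSample} showed that random failures are governed by the minimum cut when $\beta$ times the minimum cut is large compared with $\ln n$. The path code shows that this logarithm cannot simply be dropped.

The closest earlier work is that of Easo, Severo and Tassion~\cite{EST}. They prove that an infinite graph percolates uniformly for some finite $\beta$ if and only if the number of minimal cutsets of each size around a vertex grows at most exponentially. They also prove that uniform transience is sufficient, strengthening~\cite{DGRSY}. The growth rate does not locate the threshold up to a constant. On the $d$-regular tree, for example, it is of order $(\ln d)/d$, while the threshold is of order $1/d$. Hartarsky, Severo and Teixeira~\cite{HST} give a sufficient isoperimetric condition for weighted graphs, and deduce $p_c=O(1/d)$ for transitive graphs of degree $d$ and superlinear growth. Diskin et al.~\cite{DERST} prove decay estimates throughout the supercritical phase of transitive graphs. Our estimate needs a constant multiple of the threshold, but it identifies the exponent and applies to all sparse codes. To our knowledge, the threshold has not previously been characterized within a universal constant by a combinatorial quantity, even for graphs. Table~\ref{tab} gives a summary.

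We borrow several tools. Mistake bounds, mistake trees and the argument of Lemma~\ref{lem:trees} are due to Littlestone~\cite{Littlestone}. Predicting vertex labels with few mistakes per cut edge is an established learning problem~\cite{HPW,CGV}, and Proposition~\ref{prop:learners}(2) is the projection algorithm of Herbster, Pontil and Wainer~\cite{HPW}. Describing a hypothesis by the examples on which a learner errs is standard in sample compression~\cite{FW}. It is akin to the fingerprint method of~\cite{KW}, and fingerprints were recently used for percolation in~\cite{DLRSV}. The rank count in Claim~\ref{cl:rank} was suggested by the greedy argument in the converse of~\cite{EST}.

\subsection{Organization}
Section~\ref{sec:rate} defines the mistake rate and gives two ways to bound it. Section~\ref{sec:trees} characterizes it by trees. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:adv}, \ref{sec:real} and~\ref{sec:perc} apply it to adversarial stragglers, real gradient codes and percolation. We conclude in Section~\ref{sec:concl}. The examples showing tightness are in the appendix.

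\subsection{Notation}
Unless stated otherwise, $A\in\F^{n\times m}$ has rank $n$, $|\F|=Q$, and each column has at most $k$ nonzero entries. Columns may repeat. Machine $j$ \emph{holds} block $i$ if $A_{ij}\ne0$. We write $|x|_0$ for the number of nonzero entries of $x$, and $D_A(x)$ for $D(x)$ when the matrix needs to be named. For a set $W$ of vertices, $\partial W$ is the set of edges leaving $W$. Graphs have no loops. Entropy $H$ and mutual information $I$ are measured in nats.

\section{The Mistake Rate}\label{sec:rate}

A \emph{history} is a finite sequence of pairs in $[n]\times\F$. A \emph{learner} is a function $\cL$ from histories to $\F^n$. Given a target $x$ and blocks $i_1,i_2,\dots$, the learner makes a \emph{mistake} in round $s$ if
\[
\cL\big((i_1,x_{i_1}),\dots,(i_{s-1},x_{i_{s-1}})\big)_{i_s}\ne x_{i_s}.
\]

\begin{definition}[Mistake Rate]
The mistake rate $\kappa(A)$ is the least $\kappa$ for which some learner makes at most $\kappa|D(x)|$ mistakes on every target $x\in\F^n$ and every sequence of blocks.
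\end{definition}

The minimum is attained because mistake counts are integers and $|D(x)|\le m$. We may assume that the learner repeats any value it has already been shown, since this creates no new mistakes. It cannot err on $x=0$, so $\cL(\emptyset)=0$. Hence it errs in the first round if $x_{i_1}\ne0$, and so
\begin{equation}\label{eq:kd}
\kappa\Delta_i\ge1\qquad\text{for every block }i.
\end{equation}

\begin{proposition}\label{prop:learners}
\begin{enumerate}
\item If $|D(x)|\ge h|x|_0$ for all $x$, where $h>0$, then $\kappa\le1/h$. In particular $\kappa\le n$.
\item Fix an injection from $\F$ to $\mathbb{Z}$, and let $\tilde x\in\mathbb{Z}^n$ be the coordinatewise image of $x$. If $P$ is a real positive definite matrix with $\tilde x^TP\tilde x\le c|D(x)|$ for all $x$, then $\kappa\le4c\max_i(P^{-1})_{ii}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), predict $0$ at every block not seen before. Since $A$ has rank $n$, we can always take $h=1/n$.

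For (2), maintain $f\in\R^n$, initially $0$. At block $i$, predict the field element whose image is nearest to $f_i$. After a mistake we have $|\tilde x_i-f_i|\ge1/2$, and we update
\[
f\leftarrow f+\frac{\tilde x_i-f_i}{(P^{-1})_{ii}}\,P^{-1}e_i.
\]
This lowers $(\tilde x-f)^TP(\tilde x-f)$ by exactly $(\tilde x_i-f_i)^2/(P^{-1})_{ii}$. That quadratic form is nonnegative and is initially at most $c|D(x)|$.
\end{proof}

The mistake rate separates the two examples from the introduction. The FRC has $\kappa=1/d$, by~\eqref{eq:kd} and part (1). In the path code, each of the $n$ nonzero vectors $(0,\dots,0,1,\dots,1)$ has weight $d$. An adversary who runs a binary search for the jump forces $\lfloor\log_2n\rfloor$ mistakes, so $\kappa\ge\lfloor\log_2n\rfloor/d$. This is the order of its threshold.

\section{Characterization of $\kappa$}\label{sec:trees}

In this section we describe the strategies of the adversary.

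\begin{definition}[Mistake Tree]
A \emph{mistake tree} is a finite rooted tree labelled as follows. Each internal node is labelled by a block and has two outgoing edges, labelled by distinct field elements. Each leaf is labelled by a vector $x$ such that $x_i=\gamma$ whenever the path to that leaf exits a node labelled $i$ along an edge labelled $\gamma$.
\end{definition}

No block can occur twice on a path, since only one of the two edges at its second occurrence could lead to a leaf. So there are finitely many mistake trees, all of depth at most $n$. Walk down a tree using fair coin flips, and let $\tau$ be the depth and $X$ the label of the leaf reached. Define
\begin{equation}\label{eq:kbar}
\kbar(A)=\max\frac{\E[\tau]}{\E|D(X)|},
\end{equation}
where the maximum is over mistake trees with at least two leaves. Such a tree has a nonzero leaf label, so the denominator is positive.

\begin{lemma}\label{lem:trees}
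We have $\kappa\le\kbar\le2\kappa$.
\end{lemma}
\begin{proof}
For nonempty $V\subseteq\F^n$, let
\[
\Phi(V)=\max_{\text{trees}}\ \min_{\text{leaves}}\ \big(\text{depth of the leaf}-\kbar\,|D(\text{label of the leaf})|\big).
\]
Here the maximum is over mistake trees with all leaf labels in $V$, including trees with one leaf. Then $\Phi$ is monotone in $V$, and $\Phi(V)\ge-\kbar|D(x)|$ for each $x\in V$. Also $\Phi(\F^n)\le0$, since a minimum is at most an average.

Given a block $i$, let $V_\gamma=\{x\in V:x_i=\gamma\}$. If $V_\gamma$ and $V_{\gamma'}$ are nonempty and $\gamma\ne\gamma'$, joining their optimal trees at a root labelled $i$ gives
\[
\Phi(V)\ge1+\min\{\Phi(V_\gamma),\Phi(V_{\gamma'})\}.
\]
Let the learner keep the set $V$ of vectors that agree with the history, and predict a value $\gamma$ maximizing $\Phi(V_\gamma)$. Then $\Phi(V)$ never increases, and each mistake lowers it by at least $1$. So the learner makes at most $\kbar|D(x)|$ mistakes on the target $x$, which proves $\kappa\le\kbar$.

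On a random walk down a tree, any learner errs in each round with probability at least $1/2$. Hence $\E[\tau]/2\le\kappa\,\E|D(X)|$, which proves $\kbar\le2\kappa$.
\end{proof}

\section{Block Loss under Random Stragglers}\label{sec:main}

We now state our main result.

\begin{theorem}\label{thm:main}
Let $A$ be an $n\times m$ matrix of rank $n$ over a field of size $Q$, with at most $k$ nonzero entries per column and mistake rate $\kappa$. Let each machine straggle independently with probability $p=e^{-\beta}$.
\begin{enumerate}
\item Some block is recovered with probability at most $\frac{5\beta}{2\kappa}$.
\item If $0<\epsilon<1$ and $\beta\ge\frac{2\kappa}{\epsilon}\ln\frac{2kQ}{\epsilon}$, then every block $i$ satisfies
\[
p^{\Delta_i}\le\Pr[i\text{ is lost}]\le p^{(1-\epsilon)\Delta_i}.
\]
\item The threshold satisfies $\kappa/5\le\beta^*(A)\le4\kappa\ln(4kQ)$.
\end{enumerate}
\end{theorem}

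The theorem follows from the next two propositions. We first deduce it from them, and then prove each in turn.

\begin{proposition}\label{prop:upper}
For every block $i$ and every $\delta\in(0,1)$,
\[
\Pr[i\text{ is lost}]\le\sum_{M\ge0}\Big(\frac{k(Q-1)}{\delta}\Big)^Mp^{(1-\delta)w_M},\qquad\text{where }w_M=\max\Big\{\Delta_i,\frac{M+1}{\kappa}\Big\}.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
If every block is recovered with probability at least $\theta$, then $\theta\,\kbar\le\frac52\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) and the lower bound in part (3) follow from Proposition~\ref{prop:lower} and Lemma~\ref{lem:trees}. The lower bound in part (2) follows from~\eqref{eq:lost}.

For the upper bound in part (2), take $\delta=\epsilon/2$ and $Z=k(Q-1)/\delta$. Since $1+Z\le2kQ/\epsilon$, the hypothesis gives $\delta\beta/\kappa\ge\ln(1+Z)$. Therefore
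\[
p^{(1-\delta)w_M}=p^{(1-\epsilon)w_M}\,p^{\delta w_M}\le p^{(1-\epsilon)\Delta_i}(1+Z)^{-(M+1)}.
\]
Now apply Proposition~\ref{prop:upper} and the identity $\sum_{M\ge0}Z^M(1+Z)^{-(M+1)}=1$.

Finally, suppose $\beta\ge4\kappa\ln(4kQ)$. By part (2) with $\epsilon=1/2$ and~\eqref{eq:kd}, each block is lost with probability at most $(4kQ)^{-2}\le1/64$. This proves the upper bound in part (3).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} gives a randomized polynomial-time $O(\ln kQ)$-approximation to $\kappa$. Start at $\beta=1/(10m)$ and double $\beta$ until the recovery probabilities, estimated by sampling and Gaussian elimination, all exceed $1/2$. One of them is at most $1/4$ while $\beta\le\kappa/10$, and all are at least $63/64$ once $\beta\ge4\kappa\ln(4kQ)$.
\end{remark}

\subsection{A Good Learner Implies Recovery}

Suppose block $i$ is lost, with witness $x$ as in~\eqref{eq:lost}. There are too many possible witnesses for a union bound, so we let the learner search for one. If its current guess $y$ is not a witness, then some survivor lies in $D(y)$, and $y$ differs from $x$ at one of the blocks held by that survivor. Correcting this takes only $\log_2(kQ)$ bits of advice. The final guess need not equal $x$. However, it agrees with all the corrections, so the mistake bound applies to it as well. A long advice string therefore requires many stragglers.

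\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a learner $\cL$ that attains $\kappa$ and repeats values it has been shown. An \emph{advice string} of length $M$ is a sequence
\[
\pi=\big((\ell_1,\gamma_1),\dots,(\ell_M,\gamma_M)\big)\in\big([k]\times(\F\setminus\{0\})\big)^M.
\]
For each advice string we run Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Probing Process $(i,\pi)$}\label{alg}
\begin{algorithmic}
\State $\cH\leftarrow((i,1))$ \Comment{$\cH$ is the history}
\For{$s=1$ \textbf{to} $M$}
\State $y\leftarrow\cL(\cH)$
\State Inspect the machines of $D(y)$ in increasing order, stopping at the first survivor $j$
\State \textbf{if} there is no survivor, or $j$ holds fewer than $\ell_s$ blocks, \textbf{then reject}
\State Let $b$ be the $\ell_s$th block held by $j$, and append $(b,\,y_b+\gamma_s)$ to $\cH$
\EndFor
\State $y\leftarrow\cL(\cH)$, and inspect all machines of $D(y)$
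\State \textbf{accept} if they all straggle and $y$ agrees with every pair in $\cH$; otherwise \textbf{reject}
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:complete}
If block $i$ is lost, then some advice string is accepted.
\end{claim}
\begin{proof}
Take $x$ with $x_i=1$ and $D(x)\subseteq S$. We choose the advice as the process runs, so that every pair in $\cH$ agrees with $x$. Suppose $D(y)$ contains a survivor, and let $j$ be the first one. Then $\langle a_j,x\rangle=0\ne\langle a_j,y\rangle$, so $j$ holds a block $b$ with $x_b\ne y_b$. Let the next advice symbol name $b$ and the difference $x_b-y_b$.

Each such step is a mistake on the target $x$, so there are finitely many steps. We end the string when $D(y)$ contains no survivor. The final $y$ agrees with $\cH$ because the learner repeats values it has been shown.
\end{proof}

\begin{claim}\label{cl:sound}
An accepting run with advice of length $M$ inspects at least $w_M$ distinct stragglers and at most $M$ distinct survivors.
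\end{claim}
\begin{proof}
Each of the $M$ rounds inspects one survivor, and the last step inspects none. Let $y$ be the final guess, so that all of $D(y)$ is inspected and straggles. Since $y$ agrees with $\cH$, we have $y_i=1$ and hence $|D(y)|\ge\Delta_i$.

Each of the $M+1$ pairs in $\cH$ contradicted the prediction made just before it was added. For the first pair this holds because $\cL(\emptyset)=0$, and for the others because $\gamma_s\ne0$. So $\cL$ makes $M+1$ mistakes on the target $y$ when the blocks are presented in the order of $\cH$. Hence $M+1\le\kappa|D(y)|$.
\end{proof}

Fix $\pi$ of length $M$. The process is then a deterministic decision tree that queries the status of machines, where a repeated inspection is not a new query. A leaf that has seen $u$ stragglers and $v$ survivors is reached with probability $p^uq^v$. Set $p'=p^\delta$ and $q'=1-p'$. The function $t\mapsto1-p^t$ is concave and vanishes at $0$, so $q'\ge\delta q$. By Claim~\ref{cl:sound}, every accepting leaf satisfies
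\[
p^uq^v\le p^{(1-\delta)u}\delta^{-v}\,(p')^u(q')^v\le p^{(1-\delta)w_M}\delta^{-M}\,(p')^u(q')^v.
\]
The numbers $(p')^u(q')^v$ sum to $1$ over all leaves, since they are the leaf probabilities when machines straggle with probability $p'$. So $\pi$ is accepted with probability at most $p^{(1-\delta)w_M}\delta^{-M}$. There are $(k(Q-1))^M$ advice strings of length $M$. Claim~\ref{cl:complete} and a union bound finish the proof.
\end{proof}

\subsection{Recovery Implies a Good Learner}

Now take a random leaf $X$ of a mistake tree, and force all machines in $D(X)$ to straggle. The remaining survivors carry at most $\beta\,\E|D(X)|$ nats of information about $X$. On the other hand, each of them gives a linear equation satisfied by $X$. If blocks are often recovered, these equations reveal a constant fraction of the coin flips that led to $X$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
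Fix a tree attaining the maximum in~\eqref{eq:kbar}. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent fair bits, with $\sigma_s$ selecting the $s$th edge of the walk. Let $i_1,\dots,i_\tau$ be the blocks on the walk and $X$ the label of its leaf. Draw the survivor set $T$ independently of $\sigma$, and set
\[
T_0=T\setminus D(X).
\]
Let $\mathcal{E}_s$ be the event that $s\le\tau$ and
\begin{equation}\label{eq:span}
e_{i_s}\in\spn\big(\{a_j:j\in T_0\}\cup\{e_{i_1},\dots,e_{i_{s-1}}\}\big).
\end{equation}

\begin{claim}\label{cl:info}
$\ln2\cdot\sum_s\Pr[\mathcal{E}_s]\le I(\sigma;T_0)\le\beta\,\E|D(X)|$.
\end{claim}
\begin{proof}
Given $\sigma$, the set $T_0$ has the law of a random survivor set conditioned to avoid $D(X)$. This condition has probability $p^{|D(X)|}$, so the relative entropy of the conditional law with respect to the law of $T$ is $\beta|D(X)|$. Mutual information is at most the average relative entropy with respect to any fixed law. This gives the second inequality.

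The event $\mathcal{E}_s$ is determined by $T_0$ and $\sigma_{<s}=(\sigma_1,\dots,\sigma_{s-1})$. When it occurs, take the inner product of a representation in~\eqref{eq:span} with $X$. Since $\langle a_j,X\rangle=0$ for $j\in T_0$, this expresses $X_{i_s}$ in terms of $X_{i_1},\dots,X_{i_{s-1}}$, which are determined by $\sigma_{<s}$. The two edges at a node have distinct labels, so $\sigma_s$ is determined too. Hence
\[
H(\sigma_s\mid\sigma_{<s},T_0)\le(1-\Pr[\mathcal{E}_s])\ln2.
\]
Summing over $s$ with the chain rule gives the first inequality.
\end{proof}

\begin{claim}\label{cl:rank}
$\sum_s\Pr[\mathcal{E}_s]\ge\theta\,\E[\tau]-q\,\E|D(X)|$.
\end{claim}
\begin{proof}
Identify sets of machines with their columns, and let $Y=\{e_{i_1},\dots,e_{i_\tau}\}$. Define
\[
R_0=\rank(T_0\cup Y)-\rank(T_0),\qquad R=\rank(T\cup Y)-\rank(T).
\]
Adding the vectors of $Y$ one at a time shows that exactly $\tau-R_0$ of the events $\mathcal{E}_s$ occur. Since $T_0\subseteq T$,
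\[
R_0-R\le\rank(T)-\rank(T_0)\le|T\cap D(X)|.
\]
Also, $R$ is at most the number of blocks among $i_1,\dots,i_\tau$ that are lost when the survivor set is $T$. As $T$ is independent of $\sigma$, we get $\E[R]\le(1-\theta)\E[\tau]$ and $\E|T\cap D(X)|=q\,\E|D(X)|$. The claim follows.
\end{proof}

The two claims and the inequality $q\le\beta$ give
\[
\theta\,\E[\tau]\le\Big(1+\frac1{\ln2}\Big)\beta\,\E|D(X)|\le\frac52\beta\,\E|D(X)|.\qedhere
\]
\end{proof}

\section{Random versus Adversarial Stragglers}\label{sec:adv}

The mistake rate depends on $A$ only through the costs $|D(x)|$, and it does so monotonically. This yields comparison results whose statements do not involve learning.

\begin{corollary}[Comparison]\label{cor:compare}
Let $A$ and $B$ be matrices over $\F$ with $n$ rows and rank $n$, and suppose $A$ has at most $k$ nonzero entries per column. If $|D_A(x)|\ge c\,|D_B(x)|$ for all $x$, where $c>0$, then
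\[
\beta^*(A)\le\frac{20\ln(4kQ)}{c}\,\beta^*(B).
\]
\end{corollary}
\begin{proof}
An optimal learner for $B$ shows that $\kappa(A)\le\kappa(B)/c$. Apply Theorem~\ref{thm:main}(3) to both matrices.
\end{proof}

The two codes need not share any columns. Next we show that when codes are pooled, the reciprocals of their thresholds add, up to a factor that does not depend on the number of codes.

\begin{corollary}[Pooling]
Let $A=[A_1|\cdots|A_r]$, where each $A_s$ has rank $n$. Then
\[
\frac1{\beta^*(A)}\ge\frac1{20\ln(4kQ)}\sum_{s=1}^r\frac1{\beta^*(A_s)}.
\]
\end{corollary}
\begin{proof}
Since $|D_A(x)|=\sum_s|D_{A_s}(x)|$, definition~\eqref{eq:kbar} gives $1/\kbar(A)\ge\sum_s1/\kbar(A_s)$. Proposition~\ref{prop:lower} gives $\kbar(A_s)\le5\beta^*(A_s)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:trees} give $\beta^*(A)\le4\ln(4kQ)\,\kbar(A)$.
\end{proof}

Finally, suppose an adversary sees the random stragglers and then adds more. Let $\Lambda_i$ be the least number of survivors that it must remove to lose block $i$. A fixed cheapest attack costs $q\Delta_i$ on average, and the adversary can rarely do much better.

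\begin{corollary}[Mixed Stragglers]
Let $0<\eta<1$ and $q\ge\frac{16\kappa}{\eta^2}\ln\frac{8kQ}{\eta}$. Then for every block $i$,
\[
\Pr[\Lambda_i\le(1-\eta)q\Delta_i]\le e^{-\eta^2q\Delta_i/8}.
\]
\end{corollary}
\begin{proof}
We use the sprinkling argument of~\cite{ACCFR}. Put $u=\eta/2$ and keep each survivor independently with probability $u$. Block $i$ is now lost with probability at least $\E[(1-u)^{\Lambda_i}]$. The overall straggling probability is $1-qu\le e^{-qu}$, so Theorem~\ref{thm:main}(2) applies with $\epsilon=\eta/4$. It gives
\[
\E[(1-u)^{\Lambda_i}]\le e^{-(1-\eta/4)qu\Delta_i}.
\]
By Markov's inequality and $-\ln(1-u)\le u/(1-u)$, the probability in the statement is at most
\[
\exp\Big(qu\Delta_i\Big[\frac{1-\eta}{1-\eta/2}-1+\frac\eta4\Big]\Big)\le e^{-qu\Delta_i\eta/4}.\qedhere
\]
\end{proof}

\section{The Decoding Error $|\alpha^*-\one|_2$ of Real Codes}\label{sec:real}

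We return to real gradient codes. The graph scheme of~\cite{GW} takes $A$ to be the $0/1$ vertex-edge incidence matrix of a graph $G$. A witness in~\eqref{eq:lost} changes sign along every surviving edge. So over any field of characteristic other than $2$, a vertex is lost exactly when its surviving component is bipartite. In particular, the same vertices are lost over $\R$ as over $\F_3$. All of Theorem~\ref{thm:main} therefore applies to these real codes, with $k=2$ and $Q=3$.

\begin{theorem}\label{thm:graph}
Let $G$ be a finite graph with no bipartite component, let $A$ be its incidence matrix, and compute $\kappa$ and $\Delta_v$ over $\F_3$.
\begin{enumerate}
\item If $0<\epsilon<1$ and $\beta\ge\frac{2\kappa}\epsilon\ln\frac{12}\epsilon$, then every vertex $v$ satisfies
\[
p^{\deg(v)}\le\E\big[(\alpha_v^*-1)^2\big]\le p^{(1-\epsilon)\Delta_v}.
\]
\item $\kappa\le16\max_v((AA^T)^{-1})_{vv}$, where the inverse is taken over $\R$.
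\item If $G$ is simple and $d$-regular, and its least adjacency eigenvalue is $\mu-d$ with $\mu\ge4$, then $\kappa\le4/\mu$ and $\Delta_v=d$ for all $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
The vector $\one-\alpha^*$ is orthogonal to the surviving span, so $\alpha_v^*=1$ whenever $v$ is recovered. We always have $|\alpha_v^*-1|\le1$~\cite[Section III]{GW}, and $\alpha_v^*=0$ when all machines holding $v$ straggle. Part (1) now follows from Theorem~\ref{thm:main}.

Lift $x\in\F_3^n$ to $\tilde x\in\{-1,0,1\}^n$. For an edge $uv$, the sum $\tilde x_u+\tilde x_v$ has absolute value at most $2$, and it is zero unless $uv\in D(x)$. Hence $\tilde x^TAA^T\tilde x\le4|D(x)|$. Part (2) follows from Proposition~\ref{prop:learners}(2).

In part (3), $AA^T$ is the adjacency matrix plus $d$ times the identity, so its least eigenvalue is $\mu$. Thus $|D(x)|\ge\mu|x|_0/4$, and Proposition~\ref{prop:learners}(1) gives $\kappa\le4/\mu$. The same inequality gives $|D(x)|\ge d$ when $|x|_0\ge d$. If $s=|x|_0$ lies between $1$ and $d$, then at least $s(d-s+1)\ge d$ edges leave the support of $x$, and they all belong to $D(x)$. Finally, $|D(e_v)|=d$.
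\end{proof}

\begin{remark}
For fixed $p$, parts (1) and (3) give the optimal error $p^{d-o(d)}$ per block as soon as $\mu\to\infty$, however slowly. The bound in~\cite{GW} reaches this exponent for transitive graphs with a spectral gap of $d-o(d)$, and it has an additive term $O(1/n)$. Our hypothesis concerns the bottom of the spectrum, and we need no gap at the top.
\end{remark}

With more blocks per machine, it suffices to give each block a random sign once, before training.

\begin{corollary}\label{cor:real}
Let $A$ be an integer matrix whose reduction modulo a prime $Q$ satisfies the hypotheses of Theorem~\ref{thm:main}(2). Multiply the rows of $A$ by independent uniform signs. The resulting real code satisfies
\[
\E\big[|\alpha^*-\one|_2^2\big]\le\sum_{i=1}^np^{(1-\epsilon)\Delta_i},
\]
where the expectation is over the signs and the stragglers. In particular, some fixed choice of signs achieves this bound.
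\end{corollary}
\begin{proof}
Let $A_T$ consist of the surviving columns of $A$. The error equals the squared distance from the sign vector to the real span of $A_T$. Its mean over the signs is
\[
n-\rank_\R(A_T)\le n-\rank_{\F_Q}(A_T),
\]
and the right side is at most the number of blocks lost over $\F_Q$.
\end{proof}

\section{Percolation Thresholds}\label{sec:perc}

Let $G=(V,E)$ be connected and locally finite, and let each edge be open independently with probability $1-e^{-\beta}$. For a nonempty finite set $U\subsetneq V$, let $A_U$ be the incidence matrix over $\F_2$ with a row for each vertex of $U$ and a column for each edge meeting $U$. If $x$ is the indicator of $W\subseteq U$, then $D(x)=\partial W$. So $A_U$ has full rank, and a vertex is lost exactly when its open cluster is contained in $U$.

If $G$ is finite, take $U$ to be all vertices except a root. Then $\beta^*(A_U)$ is the threshold for each vertex to be joined to the root with probability at least $1/2$. By Corollary~\ref{cor:compare}, two graphs whose cut sizes agree within a factor $C$ have thresholds that agree within a factor $56C$.

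If $G$ is infinite, set $\kappa(G)=\sup_U\kappa(A_U)\in(0,\infty]$. By compactness, this is the optimal number of mistakes per edge of $\partial W$ for a learner that predicts membership in an unknown finite set $W$. Let $\theta(\beta)$ be the infimum over $v$ of the probability that the cluster of $v$ is infinite. Let $\beta_c=-\ln(1-p_c)$ be the critical value for the existence of an infinite cluster.

\begin{theorem}\label{thm:perc}
Let $G$ be infinite, connected and locally finite.
\begin{enumerate}
\item We have $\theta(\beta)\le\frac{5\beta}{2\kappa(G)}$ for every $\beta$, and $\theta(\beta)\ge\frac14$ whenever $\beta\ge3\kappa(G)$.
\item If $G$ is vertex-transitive, then $\kappa(G)/10\le\beta_c\le3\kappa(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each block of $A_U$ is recovered with probability at least $\theta(\beta)$. So the first bound follows from Theorem~\ref{thm:main}(1). If $\beta\ge3\kappa(G)$, apply Proposition~\ref{prop:upper} to $A_U$ with $k=Q=2$ and $\delta=1/3$. The cluster of a given vertex is contained in $U$ with probability at most
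\[
\sum_{M\ge0}6^Me^{-2(M+1)}=\frac1{e^2-6}<\frac34.
\]
Letting $U$ increase to $V$ proves the second bound, and with it $\beta_c\le3\kappa(G)$.

On a transitive graph, $\beta_c>0$ and the mean-field bound $\theta(\beta)\ge(\beta-\beta_c)/\beta$ holds for all $\beta>\beta_c$~\cite[Theorem 1.1]{DT}. So if $\beta_c$ is finite, then $\theta(2\beta_c)\ge1/2$, and part (1) gives $\kappa(G)\le10\beta_c$.
\end{proof}

\begin{remark}
Every labelling algorithm with a mistake bound linear in the cut size now bounds a percolation threshold, and on transitive graphs this method loses only a constant factor. For example, apply Proposition~\ref{prop:learners}(2) to the Laplacian with zero boundary values outside $U$. It shows that $\kappa(G)$ is at most four times the supremum of the effective resistances from a vertex to infinity. This recovers the theorem of~\cite{EST} that uniformly transient graphs have $p_c<1$.
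\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the threshold of a sparse code under random stragglers equals its online mistake rate up to a factor $O(\ln kQ)$. Well above this threshold, the adversarial distance of each block is the exponent of its loss probability. We leave three questions.
\begin{enumerate}
\item The dependence on $Q$ cannot be removed from our theorem. Is there another game that characterizes the threshold of real matrices with three or more blocks per machine?
\item Our threshold is set by the worst block, which for transitive codes is also the average block. What characterizes the average loss of a code without symmetry?
\item The mistake rate can be approximated in polynomial time, but the learner of Lemma~\ref{lem:trees} is not efficient. Is there a polynomial-time learner with rate $O(\kappa)$ on every graph?
\end{enumerate}

\appendices
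\section{Tightness of Theorem~\ref{thm:main}}

Over any field, the FRC has $\kappa=1/d$ and $\beta^*=(\ln2)/d$. So the lower bound in Theorem~\ref{thm:main}(3) is tight up to a constant. The upper bound is tight as well.

\begin{proposition}\label{prop:tight}
There are absolute constants $c>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every finite field, of size $Q$, some matrix with at most $k$ nonzero entries per column has $\beta^*\ge c\,\kappa\ln(kQ)$.
\end{proposition}
\begin{proof}
We give two invertible $n\times n$ matrices with $\kappa=O(1)$ for which $A^{-1}e_1$ has no zero entry. In such a code, block $1$ is recovered only if every machine survives. Since $(1-p)^n\ge1/2$ forces $p\le1/n$, we get $\beta^*\ge\ln n$. The first matrix has $n=k$. The second exists for all large $Q$, and has $n=Q^{\Omega(1)}$ and at most $k_0$ nonzero entries per column. Taking the better of the two proves the proposition.

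\emph{The first matrix.} Take the columns $e_2,\dots,e_k$ and $e_1+\dots+e_k$. The representation of $e_1$ uses all of them. Every $x\ne0$ has $|D(x)|\ge\max\{1,|x|_0-1\}\ge|x|_0/2$, so $\kappa\le2$.

\emph{The second matrix.} Bounded-degree expanders~\cite{HLW} give constants $k_0$ and $h\in(0,1]$ such that, for all large $n$, there is a connected graph on $[n]$ with degrees less than $k_0$ and
\[
|N[W]|\ge|W|+h\min\{|W|,n-|W|\}\qquad\text{for all }W\subseteq[n].
\]
Here $N[W]$ consists of $W$ and its neighbors. Set $n=\lfloor Q^{h/6}\rfloor$. Give column $j$ independent uniform entries on $N[\{j\}]$ and zeros elsewhere.

As a polynomial in these entries, $\det A$ is nonzero, since $A$ can be the identity. It remains nonzero when any column $j$ is replaced by $e_1$. To see this, take a path $1=v_0,\dots,v_r=j$, set $a_{v_s}=e_{v_{s+1}}$ for $s<r$, and set $a_v=e_v$ off the path. The result is a permutation matrix. By the Schwartz--Zippel lemma and Cramer's rule, with probability at least $1-n(n+1)/Q$ the matrix $A$ is invertible and $A^{-1}e_1$ has no zero entry.

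Next we show that, with probability tending to $1$ as $Q\to\infty$,
\begin{equation}\label{eq:dich}
|D(x)|\ge\frac h2\min\{|x|_0,\,n-|x|_0\}\qquad\text{for all }x.
\end{equation}
Fix the value $t\ge1$ of the minimum. There are at most $2n^t$ choices for the support $W$ of $x$, and at most $Q^{|W|}$ vectors with that support. There are at most $(n+1)^t$ sets $J$ of fewer than $ht/2$ machines. For fixed $x$, the values $\langle a_j,x\rangle$ with $j\in N[W]$ are independent and uniform, so $\Pr[D(x)\subseteq J]\le Q^{-|W|-ht/2}$. Since $Q^{h/2}\ge n^3$, the probability that~\eqref{eq:dich} fails is at most $2\sum_{t\ge1}((n+1)/n^2)^t=o(1)$. Fix a matrix with both properties.

It remains to bound $\kappa$. Let $w\ge1$ and $V_w=\{x:|D(x)|\le w\}$. Applying~\eqref{eq:dich} to a difference shows that any two vectors of $V_w$ either agree in at most $4w/h$ coordinates or differ in at most $4w/h$ coordinates. Let $\cL_w$ be the following learner. It repeats values it has been shown, and predicts arbitrarily on the first $\lfloor4w/h\rfloor+1$ distinct blocks. It then picks a vector in $V_w$ that agrees with those blocks, if one exists, and predicts according to it. On a target in $V_w$, it makes at most $8w/h+1\le9w/h$ mistakes.

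Now predict $0$ until the first mistake. Then run $\cL_1,\cL_2,\cL_4,\dots$ in turn, starting each with an empty history and abandoning $\cL_w$ once it has made more than $9w/h$ mistakes. Stage $w$ costs at most $10w/h$ mistakes. On a target $x\ne0$, the last stage has $w<2|D(x)|$. The total is therefore at most $40|D(x)|/h$, and so $\kappa\le40/h$.
\end{proof}

\end{document}
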